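# Encoding Proof Irrelevant Pairs Without Protected Symbols in the λΠ-Calculus Modulo Rewriting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The λΠ-calculus modulo rewriting is the logical framework implemented by Dedukti. Hondet and Blanqui express the proof irrelevant pairs of PVS in it with an auxiliary symbol, which must be *protected*, that is, forbidden to users. We ask whether protection can be avoided. For their translation it cannot: every confluent and type-preserving system of pattern rules that makes the translation correct is inconsistent. We then give a construction, *sealing*, that removes protection from a class of theories. It applies to finite, orthogonal and terminating theories whose public signature is second order, and whose rules rewrite only objects and preserve typing in extensions. Sealing keeps confluence, termination and preservation of typing. It translates canonical terms symbol for symbol, and the translation is complete. By making abstraction and application explicit, we obtain a convergent, correct and complete encoding of PVS-Cert in which no symbol is protected.

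## 1 Introduction

A logical framework is useful for rechecking proofs because it leaves little to trust. A statement is a type, and any term of that type is a proof. In the λΠ-calculus modulo rewriting, or λΠ/R, a logic is specified by constants and rewrite rules, so that its computations need not be recorded in proof terms.

Hondet and Blanqui [9] express in this framework PVS-Cert, Gilbert's language of certificates for predicate subtyping [8]. An element of a subtype is a pair of a value and a proof, and pairs that differ only in their proofs are convertible. They obtain this conversion from the rule
$$\mathsf{pair}\ t\ p\ m\ h\ \hookrightarrow\ \mathsf{pair}^\dagger\ t\ p\ m .$$
As they point out, $\mathsf{pair}^\dagger$ builds elements of subtypes without justification. They therefore protect it: the module system lets it appear during conversion but rejects it in user input. A proof is then a term of the right type that also passes a check external to the calculus.

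Is protection an accident of this particular rule, or does proof irrelevance require it? The answer has two parts.

1. **Changing the rules does not help.** If a confluent and type-preserving system makes two pairs with distinct proof variables convertible, it proves every proposition (Theorem 2). For the translation of [9], preservation of typing alone has this consequence, whatever constants and pattern rules are used (Theorem 4).
2. **Protection can be eliminated from second-order theories.** Each theory satisfying Definition 5 has a convergent extension, with no protected symbol, in which a translated type is inhabited exactly when the original type has a public inhabitant in long form (Proposition 11, Theorems 13 and 14). The translation only replaces constants by closed terms. It therefore has linear size and commutes with substitution.

PVS-Cert has such a second-order presentation, in which abstraction and application are annotated constants. This yields an encoding without protection (Theorem 18). It escapes the first result because two pairs with different proofs remain distinct as terms, while the types that mention them become convertible.

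#### Related work

Protected symbols come from the work of Thiré and Férey [17, 18], and the theory $\mathcal U$ treats proof irrelevance with similar auxiliary symbols [3]. Blanqui and Vaishnav [4] note that Lean's proof irrelevance cannot be directly encoded by standard rewrite rules, and replace its uses by casts before translating. Our negative results also exclude indirect solutions through auxiliary symbols, and our encoding inserts no casts. We know of no earlier theorem on the necessity or the elimination of protection.

One can also avoid proofs inside terms by separating terms from the evidence that they are well typed, as Hurd does for predicate subtypes [10] and Traversié and Rabe do for sorts [19]. Variables then come with additional hypotheses, and terms with additional proofs. Sealing keeps the shape of terms.

Several ingredients of sealing are known. McBride [13] indexes dependently typed syntax by its evaluation. Fegaras and Sheard [5] evaluate under higher-order binders with a placeholder constructor, which Washburn and Weirich [20] hide using polymorphism. Our operators $\downarrow$ and $\uparrow$ follow those of normalisation by evaluation [2]. Since λΠ/R has no polymorphism, we guard the placeholder by an empty type, in the spirit of phase distinctions [15, 16], and discharge the guard with a binder similar to Odersky's local names [14]. Explicit abstraction and application in Dedukti are due to Felicissimo [6]. We relate them to the source language by an erasure, as in [7].

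#### Outline

Section 2 recalls the two calculi. Section 3 proves the negative results. Sealing is defined in Section 4 and its properties are proved in Section 5. Section 6 applies it to PVS-Cert.

## 2 λΠ/R and PVS-Cert

### 2.1 Systems and Theories

The terms of λΠ/R are
$$M,N,A,B ::= x \mid c \mid \mathtt{TYPE} \mid \mathtt{KIND} \mid M\,N \mid \lambda x{:}A.\,M \mid \Pi x{:}A.\,B .$$
A *system* consists of a signature $\Sigma$ and a set $R$ of rules. The signature lists constants with closed types, each typable by a sort using the earlier constants.

Rules are pattern rules, read as in combinatory reduction systems [11]. A left-hand side is headed by a constant. Each application in it is headed by a constant or a bound variable, and its metavariables take distinct bound variables as arguments. In particular, the pattern $\lambda k{:}w.\,z$ matches only abstractions whose body does not contain $k$. Rules have no free variables, and every metavariable on the right occurs on the left. Hence rewriting never creates free variables.

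We write $\hookrightarrow$ for reduction by $\beta$ and $R$, and $\equiv$ for the equivalence it generates on all terms. The typing rules are those of [3, Figure 1]: the rules of the λΠ-calculus, with conversion modulo $\equiv$.

A *theory* is a system in which $\hookrightarrow$ is confluent and preserves typing. It is *convergent* if all typable terms are also strongly normalising. A system is *orthogonal* if its rules, together with $\beta$, are left-linear and do not overlap. Orthogonal systems are confluent [11]. A constant is *rigid* if it heads no rule.

We freely use weakening, substitution, inversion, conversion in contexts, and the fact that the type of a term is $\mathtt{KIND}$ or has a sort. In a confluent system, the following facts are also standard.

- Products, sorts, and terms headed by a variable or a rigid constant form three classes with no conversion between them. Within a class, convertible terms have the same head and convertible components.
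- Types are unique up to conversion, and $\beta$ preserves typing.
- Reduction preserves typing as soon as each rule does so at the root.

**Notations.** Substitutions are written on the right, so $M\sigma\tau$ means $(M\sigma)\tau$. For a telescope $\Delta=x_1{:}A_1,\dots,x_n{:}A_n$, we write $\Pi\Delta.\,B$ and $\lambda\Delta.\,M$ for the iterated binders, and $\vec x$ for its variables. Terms $\vec N$ *fit* $\Delta$ if each $N_i$ has type $A_i\{\vec x\mapsto\vec N\}$.

### 2.2 Strengthening

Both parts of the paper use strengthening. The argument is classical (compare [1] and the fragment theorem of [3]). We give it under a weak hypothesis, because Section 5 needs it before preservation of typing is known.

**Lemma 1 (Strengthening).** *Consider a confluent system satisfying:*

> (H) *If $\Gamma\vdash C:s$ for a sort $s$, and $C$ is convertible to a product (resp. a sort), then $C$ reduces to a product (resp. a sort) $C'$ with $\Gamma\vdash C':s$.*

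*Let $\Gamma\vdash M:A$, and let $\Gamma'\subseteq\Gamma$ be a well-formed context declaring the free variables of $M$. Then $\Gamma'\vdash M:A'$ for some $A'\equiv A$.*

*Proof.* Since $\mathtt{KIND}$ is not typable, (H) implies that no term with a sort is convertible to $\mathtt{KIND}$. So whenever the conclusion holds and $A$ is a sort, we can take $A'=A$. We proceed by induction on the derivation. Variables, constants, sorts and conversion are immediate, and products follow from the preceding remark.

For $\lambda x{:}C.\,N:\Pi x{:}C.\,D$, induction gives $\Gamma'\vdash C:\mathtt{TYPE}$ and $\Gamma',x{:}C\vdash N:D'$ with $D'\equiv D$. As $D$ has a sort, $D'\ne\mathtt{KIND}$. Thus $D'$ has a sort and the abstraction rule applies.

For $M\,N$ with $M:\Pi x{:}C.\,D$, induction gives $\Gamma'\vdash M:E$ with $E\equiv\Pi x{:}C.\,D$. By confluence $E\neq\mathtt{KIND}$. By (H), $\Gamma'\vdash M:\Pi x{:}C'.\,D'$ with $C'\equiv C$ and $D'\equiv D$. Induction and conversion give $\Gamma'\vdash N:C'$. Hence $M\,N$ has type $D'\{x\mapsto N\}\equiv D\{x\mapsto N\}$. ∎

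Every theory satisfies (H), by confluence and preservation of typing.

### 2.3 Predicate Subtyping

We use PVS-Cert as presented in [9]. It extends the pure type system with axioms $\mathit{Prop}:\mathit{Type}$ and $\mathit{Type}:\mathit{Kind}$, and product rules $(s,s',s')$ for $(s,s')$ in
$$\mathcal P=\{(\mathit{Type},\mathit{Type}),\ (\mathit{Type},\mathit{Prop}),\ (\mathit{Prop},\mathit{Prop})\}.$$
It has four symbols of fixed arity. For $T:\mathit{Type}$, $p:T\to\mathit{Prop}$, $m:T$, $h:p\,m$ and $z:\mathit{psub}\,T\,p$, their types are
$$\mathit{psub}\,T\,p:\mathit{Type},\qquad \mathit{pair}\,T\,p\,m\,h:\mathit{psub}\,T\,p,$$
$$\mathit{fst}\,T\,p\,z:T,\qquad \mathit{snd}\,T\,p\,z:p\,(\mathit{fst}\,T\,p\,z).$$
Its conversion $\equiv_{\rm pvs}$ is the congruence on untyped terms generated by $\beta$ and
$$\mathit{pair}\,T\,p\,m\,h=\mathit{pair}\,T\,p\,m\,h'\quad(\mathrm{pi}),\qquad \mathit{fst}\,T\,p\,(\mathit{pair}\,T'\,p'\,m\,h)=m\quad(\mathrm{fst}).$$
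Let $=_{\rm pi}$ be the congruence generated by (pi). We use two results of [9, Section 2.3].

- **(F1)** Convertible terms reduce, by $\beta$ and (fst), to terms related by $=_{\rm pi}$.
- **(F2)** These reductions preserve typing.

In particular, no typable term is convertible to $\mathit{Kind}$. Also, the only term of type $\mathit{Kind}$ is $\mathit{Type}$.

## 3 Necessity of Protection

Let $S=\mathit{psub}\ \mathit{Prop}\ (\lambda x{:}\mathit{Prop}.\,P)$ and $e(h)=\mathit{pair}\ \mathit{Prop}\ (\lambda x{:}\mathit{Prop}.\,P)\ P\ h$. PVS-Cert derives
$$P{:}\mathit{Prop},\ h{:}P\ \vdash\ e(h):S, \tag{1}$$
$$P{:}\mathit{Prop},\ z{:}S\ \vdash\ \mathit{snd}\ \mathit{Prop}\ (\lambda x{:}\mathit{Prop}.\,P)\ z:P, \tag{2}$$
$$P{:}\mathit{Prop},\ Q{:}S\to\mathit{Prop},\ h{:}P,\ h'{:}P,\ q{:}Q\,e(h)\ \vdash\ q:Q\,e(h'). \tag{3}$$
The first two judgements, together with $e(h)\equiv_{\rm pvs}e(h')$, form a configuration that no theory can reproduce harmlessly.

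**Theorem 2 (Constant maps).** *In a theory, suppose that $\Gamma,h{:}A\vdash M:B$ and $\Gamma,z{:}B\vdash N:A$. If $M\equiv M\{h\mapsto h'\}$ for a fresh variable $h'$, then $A$ is inhabited in $\Gamma$.*

*Proof.* Let $L$ be a common reduct of $M$ and $M\{h\mapsto h'\}$. As a reduct of the first term, it has type $B$ in $\Gamma,h{:}A$. As a reduct of the second, it does not contain $h$. Lemma 1 and conversion give $\Gamma\vdash L:B$. Hence $\Gamma\vdash N\{z\mapsto L\}:A$. ∎

One might hope to leave the two pairs distinct and identify only the types in (3). This is impossible when $Q$ is applied by the application of the framework.

**Lemma 3.** *In a confluent system, let $X,Y,Q$ be distinct variables not free in $M,M'$, and let $C$ be a term in which $Y$ and $Q$ are not free. If $C\{X\mapsto Q\,M\}\equiv C\{X\mapsto Q\,M'\}$, then $M\equiv M'$ or $C\equiv C\{X\mapsto Y\}$.*

*Proof.* Let $D$ be a term without $Q$. An *$M$-instance* of $D$ is obtained by replacing, without capture, each free occurrence of $X$ by a term $Q\,N$. Here $N$ is a reduct of $M$ that may depend on the occurrence. We claim that a reduct of an $M$-instance of $D$ is an $M$-instance of a reduct of $D$.

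Consider one step. If it takes place inside some $N$, keep $D$. Otherwise the pattern of the redex does not meet any inserted term $Q\,N$, since no application in a left-hand side, or in that of $\beta$, is headed by a free variable. Replacing all inserted terms by $X$ keeps equal subterms equal and introduces no bound variable. So $D$ has a redex of the same rule at the same position. The inserted terms contain no variable bound outside them, so the contraction only copies or erases them. This proves the claim.

Now let $W$ be a common reduct of the two given terms. If $Q$ occurs in $W$, its argument is a reduct of both $M$ and $M'$. Otherwise the claim gives $C\hookrightarrow^*W$ with $X$ not free in $W$. Then $C\{X\mapsto Y\}\hookrightarrow^*W$ as well. ∎

Write $[\cdot]$ for the translation of [9, Section 3.3]. It maps variables to variables, applications to applications, and the four symbols to constants. It translates contexts declaration by declaration, and gives the proofs of $P$ the type $\mathsf{Prf}\,[P]$.

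**Theorem 4 (Necessity of protection).** *Suppose that a theory derives the translation by $[\cdot]$ of every derivable judgement of PVS-Cert. Then $\mathsf{Prf}\,P$ is inhabited in the translation of the context $P{:}\mathit{Prop}$.*

*Proof.* Inversion of the translation of (3) gives $\mathsf{Prf}\,(Q\,[e(h)])\equiv\mathsf{Prf}\,(Q\,[e(h')])$. Apply Lemma 3 with $C=\mathsf{Prf}\,X$. If $[e(h)]\equiv[e(h')]$, then Theorem 2 applies to the translations of (1) and (2). Otherwise $\mathsf{Prf}\,X\equiv\mathsf{Prf}\,Y$. By substitution, $\mathsf{Prf}\,P$ is convertible to the inhabited type $\mathsf{Prf}\,[P\to P]$. ∎

Neither theorem assumes finiteness, left-linearity or termination.

## 4 Sealing a Theory

### 4.1 Second-Order Theories

Consider a signature divided into *public* and *protected* constants. A *type constant* is declared as $a:\Pi\Delta.\,\mathtt{TYPE}$. An *object constant* is declared as $c:\Pi\Delta.\,a\,\vec M$, with $a$ a type constant. In both cases $\Delta$ is the *telescope* of the constant.

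An *atomic type*, written $B$, is a public type constant fully applied to arbitrary terms. A *binding type*, written $F$, has the form $\Pi\Theta.\,B$, where $\Theta$ is a possibly empty telescope of atomic types. A term is *public* if all its constants are.

**Definition 5.** A *second-order theory* is a finite system $\mathbb T=(\Sigma,R)$, with at least one public constant, satisfying the following conditions.

- **(S1)** Every constant is a type constant or an object constant, and type constants are rigid.
- **(S2)** The type of a public constant is public, and its telescope consists of binding types.
- **(S3)** The system is orthogonal, and typable terms are strongly normalising.
- **(S4)** The rules of $R$ preserve typing in $\mathbb T$, and in every confluent system obtained from it by adding constants and rules headed by the added constants.

The order of the types of protected constants is unrestricted, and $\mathbb T$ may be inconsistent when they are used.

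*Long terms* and *long types* are given by
$$M::=x\mid c\,L_1\cdots L_n,\qquad B::=a\,L_1\cdots L_n,\qquad L::=\lambda\Theta.\,M .$$
Here $c$ and $a$ are public and fully applied, and $\Theta$ consists of public atomic types. Each $L_i$ has as many abstractions as the corresponding binding type has products. A long term or type is *canonical* if all its annotations, at any depth, are long types. A context is canonical if its types are.

Figure 1 gives our main example. Its notation is $U_{\mathit{Type}}=\mathsf{Set}$, $U_{\mathit{Prop}}=\mathsf{El}\,\mathsf o$, $E_{\mathit{Type}}=\mathsf{El}$ and $E_{\mathit{Prop}}=\mathsf{Prf}$. For $r=(s,s')\in\mathcal P$ and $r_0=(\mathit{Type},\mathit{Type})$, we put
$$\Delta_r= t{:}U_s,\ u{:}E_s\,t\to U_{s'},\qquad \Delta_0= t{:}\mathsf{Set},\ p{:}\mathsf{El}\,(\mathsf{prod}_{r_0}\,t\,(\lambda x{:}\mathsf{El}\,t.\,\mathsf o)),$$
and we abbreviate $\mathsf{app}_{r_0}\,t\,(\lambda x{:}\mathsf{El}\,t.\,\mathsf o)\,p\,m$ to $p\cdot m$.

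$$\begin{aligned}
&\mathsf{Set}:\mathtt{TYPE}\qquad \mathsf{El}:\mathsf{Set}\to\mathtt{TYPE}\qquad \mathsf o:\mathsf{Set}\qquad \mathsf{Prf}:\mathsf{El}\,\mathsf o\to\mathtt{TYPE}\\
&\mathsf{prod}_r:\Pi\Delta_r.\ U_{s'}\\
&\mathsf{abs}_r:\Pi\Delta_r.\ (\Pi x{:}E_s\,t.\,E_{s'}(u\,x))\to E_{s'}(\mathsf{prod}_r\,t\,u)\\
&\mathsf{app}_r:\Pi\Delta_r.\ E_{s'}(\mathsf{prod}_r\,t\,u)\to\Pi x{:}E_s\,t.\,E_{s'}(u\,x)\\
&\mathsf{psub}:\Pi\Delta_0.\ \mathsf{Set}\\
&\mathsf{pair}:\Pi\Delta_0.\ \Pi m{:}\mathsf{El}\,t.\ \mathsf{Prf}\,(p\cdot m)\to\mathsf{El}\,(\mathsf{psub}\,t\,p)\\
&\mathsf{fst}:\Pi\Delta_0.\ \mathsf{El}\,(\mathsf{psub}\,t\,p)\to\mathsf{El}\,t\\
&\mathsf{snd}:\Pi\Delta_0.\ \Pi z{:}\mathsf{El}\,(\mathsf{psub}\,t\,p).\ \mathsf{Prf}\,(p\cdot(\mathsf{fst}\,t\,p\,z))\\
&\mathsf{pair}^\dagger:\Pi\Delta_0.\ \mathsf{El}\,t\to\mathsf{El}\,(\mathsf{psub}\,t\,p)\\[1ex]
&\mathsf{app}_r\,t\,u\,(\mathsf{abs}_r\,t'\,u'\,f)\,x\hookrightarrow f\,x\\
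&\mathsf{pair}\,t\,p\,m\,h\hookrightarrow\mathsf{pair}^\dagger\,t\,p\,m\\
&\mathsf{fst}\,t\,p\,(\mathsf{pair}^\dagger\,t'\,p'\,m)\hookrightarrow m
\end{aligned}$$

**Figure 1.** The system $\mathbb T_{\rm pvs}$. Only $\mathsf{pair}^\dagger$ is protected.

### 4.2 The Sealed System

Fix a second-order theory $\mathbb T$. We add a rigid copy of its public constants, and an evaluation function from the copy to $\mathbb T$. The new types are indexed by evaluated terms, so they inherit the conversion of $\mathbb T$.

To evaluate under a binder, we must turn a variable of $\mathbb T$ into a term of the copy. If this were always allowed, any inconsistency of $\mathbb T$ would spread to the copy. The operation therefore requires a *key*, and keys are provided only while building terms of the old types.

We declare $\mathsf K:\mathtt{TYPE}$ and, for each public $a:\Pi\Delta.\,\mathtt{TYPE}$,
$$\begin{aligned}
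a^\sharp&:\Pi\Delta.\ \mathtt{TYPE}, & \mathsf{ev}_a&:\Pi\Delta.\ a^\sharp\,\vec x\to a\,\vec x,\\
\mathsf{in}_a&:\mathsf K\to\Pi\Delta.\ a\,\vec x\to a^\sharp\,\vec x,\qquad & \mathsf{new}_a&:\Pi\Delta.\ (\mathsf K\to a\,\vec x)\to a\,\vec x,
\end{aligned}$$
with the rules
$$\mathsf{ev}_a\,\vec v\,(\mathsf{in}_a\,k\,\vec w\,z)\hookrightarrow z, \tag{4}$$
$$\mathsf{new}_a\,\vec v\,(\lambda k{:}w.\,z)\hookrightarrow z. \tag{5}$$
Rule (5) applies only once the key has disappeared from the body. Call this extension $\mathbb S_0$.

For an atomic type $B=a\,\vec M$, put
$$B^\sharp=a^\sharp\,\vec M,\quad {\downarrow_B}N=\mathsf{ev}_a\,\vec M\,N,\quad {\uparrow^k_B}N=\mathsf{in}_a\,k\,\vec M\,N,\quad \nu_Bk.\,N=\mathsf{new}_a\,\vec M\,(\lambda k{:}\mathsf K.\,N).$$
For a telescope $\Delta$ of binding types, define a telescope $\Delta^\sharp$ and a substitution $\rho_\Delta$. Both are empty when $\Delta$ is, and
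$$(\Delta,x{:}F)^\sharp=\Delta^\sharp,\ x{:}(F\rho_\Delta)^\sharp,\qquad \rho_{\Delta,x:F}=\rho_\Delta\cup\{x\mapsto{\downarrow_{F\rho_\Delta}}x\}.$$
Finally, let $F=\Pi\Theta.\,B$ with $\Theta=y_1{:}B_1,\dots,y_m{:}B_m$ and $m>0$. With $k$ fresh, put $\iota_\Theta=\{y_j\mapsto{\uparrow^k_{B_j}}y_j\}_j$ and
$$F^\sharp=\Pi\Theta^\sharp.\,(B\rho_\Theta)^\sharp,\qquad {\downarrow_F}N=\lambda\Theta.\ \nu_Bk.\ {\downarrow_B}\big(N\,(\vec y\,\iota_\Theta)\big).$$
There is no circularity, since $\Theta$ contains only atomic types. The operations $F^\sharp$ and ${\downarrow_F}N$ commute with substitution. By rule (4), every term $A$ satisfies
$$A\rho_\Theta\iota_\Theta\hookrightarrow^*A. \tag{6}$$

**Definition 6 (Sealing).** The *sealed system* $\mathbb S$ extends $\mathbb S_0$, for each public object constant $c:\Pi\Delta.\,B$ with $B$ headed by $a$, by
$$c^\sharp:\Pi\Delta^\sharp.\,(B\rho_\Delta)^\sharp,\qquad \mathsf{ev}_a\,\vec v\,(c^\sharp\,\vec x)\hookrightarrow c\,(\vec x\rho_\Delta). \tag{7}$$

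Users of $\mathbb S$ may write all its constants, including those that were protected in $\mathbb T$. The word "public" continues to refer to $\mathbb T$.

The new rules are left-linear. They overlap neither each other, nor $\beta$, nor $R$. So $\mathbb S_0$ and $\mathbb S$ are orthogonal, hence confluent. Consequently, convertible binding types have the same shape and convertible arguments. Thus $F\equiv F'$ implies $F^\sharp\equiv F'^\sharp$ and ${\downarrow_F}N\equiv{\downarrow_{F'}}N$. For atomic types, $B^\sharp\equiv B'^\sharp$ also implies $B\equiv B'$.

### 4.3 Translation

**Definition 7 (Translation).** On public terms and contexts, $[\![\cdot]\!]$ replaces each object constant $c$ by $c^\sharp$, and each type constant $a:\Pi\Delta.\,\mathtt{TYPE}$ by the closed term $\lambda\Delta^\sharp.\,a^\sharp\,(\vec x\rho_\Delta)$.

**Example 8.** Consider the sealing of $\mathbb T_{\rm pvs}$, omitting annotations. For distinct variables $h$ and $h'$, the terms $\mathsf{pair}^\sharp\,m\,h$ and $\mathsf{pair}^\sharp\,m\,h'$ are not convertible. However,
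$$[\![\mathsf{Prf}\,(Q\cdot(\mathsf{pair}\,m\,h))]\!]\ \hookrightarrow^*\ \mathsf{Prf}^\sharp\big(({\downarrow}Q)\cdot(\mathsf{pair}^\dagger\,({\downarrow}m))\big),$$
and the result does not depend on $h$. This is the conversion needed in (3).

Under a binder, a key is created, used and discarded:
$${\downarrow}(\mathsf{abs}^\sharp\,(\lambda x.\,x))\ \hookrightarrow^*\ \mathsf{abs}\,(\lambda y.\,\nu k.\,{\downarrow}{\uparrow^k}y)\ \hookrightarrow\ \mathsf{abs}\,(\lambda y.\,\nu k.\,y)\ \hookrightarrow\ \mathsf{abs}\,(\lambda y.\,y).$$
A user can still inhabit $\mathsf{Prf}\,({\downarrow}P)$ with $\mathsf{snd}$ and $\mathsf{pair}^\dagger$. But the statement of $P$ is now $\mathsf{Prf}^\sharp\,({\downarrow}P)$, and passing from the former to the latter requires a key.

## 5 Properties of Sealing

### 5.1 Convergence

**Lemma 9 (Typing of the operations).** *The following hold in $\mathbb S_0$ and in $\mathbb S$, for any context $\Gamma$.*

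*(a) If $\Gamma\vdash F:\mathtt{TYPE}$, then $\Gamma\vdash F^\sharp:\mathtt{TYPE}$, and $\Gamma\vdash N:F^\sharp$ implies $\Gamma\vdash{\downarrow_F}N:F$.*

*(b) Let $\Delta$ be a telescope of binding types. If $\Gamma,\Delta$ is well formed, then so is $\Gamma,\Delta^\sharp$, and $\Gamma,\Delta\vdash M:A$ implies $\Gamma,\Delta^\sharp\vdash M\rho_\Delta:A\rho_\Delta$.*

*Proof.* For atomic types, (a) follows from inversion and the declarations. Item (b) follows by induction on $\Delta$ and substitution, using (a) for instances of the types in $\Delta$. So (b) holds for atomic telescopes.

Let $F=\Pi\Theta.\,B$. By the cases just proved, $F^\sharp$ is well formed. In $\Gamma,\Theta,k{:}\mathsf K$, the term $y_j\iota_\Theta$ has type $B_j^\sharp$. By (6), this type is convertible to $(B_j\rho_\Theta)^\sharp\iota_\Theta$. By induction on $j$, the latter types are well formed and $\vec y\,\iota_\Theta$ fits $\Theta^\sharp$. Hence $N\,(\vec y\,\iota_\Theta)$ has type $(B\rho_\Theta)^\sharp\iota_\Theta\equiv B^\sharp$, and ${\downarrow_F}N:F$. This proves (a), and then (b), in general. ∎

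The lemma for $\mathbb S_0$ shows that the declarations in (7) are well formed.

We next interpret $\mathbb S$ in $\mathbb T$. By (S2), the first public constant of $\Sigma$ is some $a_0:\mathtt{TYPE}$. Let $M^*$ be obtained from $M$ by the following replacements:
$$\begin{gathered}
\mathsf K^*=a_0\to a_0,\qquad (a^\sharp)^*=a,\qquad \mathsf{ev}_a^*=\lambda\Delta.\,\lambda z{:}a\,\vec x.\,z,\qquad \mathsf{in}_a^*=\lambda k{:}\mathsf K^*.\,\mathsf{ev}_a^*,\\
\mathsf{new}_a^*=\lambda\Delta.\,\lambda f{:}\mathsf K^*\to a\,\vec x.\ f\,(\lambda y{:}a_0.\,y),\qquad (c^\sharp)^*=\big(\lambda\Delta^\sharp.\,c\,(\vec x\rho_\Delta)\big)^*.
\end{gathered}$$
The last clause is not circular, since the term in parentheses belongs to $\mathbb S_0$.

**Lemma 10 (Unsealing).**

*(a) If $M\hookrightarrow N$ in $\mathbb S$, then $M^*\hookrightarrow^+N^*$ in $\mathbb T$.*

*(b) If $\Gamma\vdash_{\mathbb S}M:A$, then $\Gamma^*\vdash_{\mathbb T}M^*:A^*$.*

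*(c) Let $\Gamma$ be a context of atomic types and $A,A'$ terms of $\mathbb T$. Then $A\rho_\Gamma\equiv A'\rho_\Gamma$ in $\mathbb S$ if and only if $A\equiv A'$ in $\mathbb T$.*

*Proof.* (a) Steps of $\beta$ and $R$ are mapped to steps of the same rule. For (4), (5) and (7), the image of the left-hand side reduces to the image of the right-hand side by at least one $\beta$-step. For (5), this uses the fact that the key does not occur in the body.

(b) By (a) and induction on derivations, it suffices that the image of each constant have the image of its type. This is immediate for the constants of $\mathbb S_0$, so (b) holds for $\mathbb S_0$. For $c^\sharp$, apply this to the judgement $\vdash\lambda\Delta^\sharp.\,c\,(\vec x\rho_\Delta):\Pi\Delta^\sharp.\,B\rho_\Delta$ given by Lemma 9. Note that an atomic type and its sealed version have the same image.

(c) One direction is stability under substitution. The other follows from (a) and $(A\rho_\Gamma)^*\hookrightarrow^*A$. ∎

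**Proposition 11.** *The system $\mathbb S$ is a finite, orthogonal and convergent theory.*

*Proof.* We have seen that it is orthogonal, and it is finite by construction. Strong normalisation of typable terms follows from Lemma 10 and (S3).

We check (H). Let $\Gamma\vdash C:s$. The $\beta$-normal form $C'$ of $C$ also has type $s$. It is therefore a sort, a product, or a variable or constant applied to arguments. Its head cannot be an object constant: since $\mathbb S$ satisfies (S1), the type of $C'$ would then be convertible to a product or to a term with a rigid head. So, unless $C'$ is a sort or a product, its head is a variable or a rigid constant, and it is convertible to neither. This proves (H).

It remains to show that the rules preserve typing. For $R$, this is (S4). A typable instance of a new left-hand side begins with $\mathsf{ev}_a\,\vec M$ or $\mathsf{new}_a\,\vec M$, and its type is convertible to $a\,\vec M$.

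- **Rule (4).** If the last argument is $\mathsf{in}_a\,k\,\vec M'\,N$, inversion gives $N:a\,\vec M'$ and $a^\sharp\,\vec M'\equiv a^\sharp\,\vec M$. Hence $N:a\,\vec M$.
- **Rule (5).** Inversion gives $\Gamma,k{:}W\vdash N:D$ with $D\equiv a\,\vec M$. Since $k$ is not free in $N$, Lemma 1 gives $\Gamma\vdash N:a\,\vec M$.
- **Rule (7).** Let $\tau$ map $\vec x$ to the arguments of $c^\sharp$. They fit $\Delta^\sharp$, and $(B\rho_\Delta\tau)^\sharp\equiv a^\sharp\,\vec M$. By Lemma 9 and substitution, the reduct has type $B\rho_\Delta\tau\equiv a\,\vec M$. ∎

### 5.2 Correctness

Let $\Gamma$ be a well-formed context of $\mathbb T$ consisting of atomic types, and let $F$ be a binding type of $\mathbb T$, well formed in $\Gamma$. We write $\Gamma\Vdash N\triangleright L:F$, and say that $N$ *represents* $L$, when
$$\Gamma\vdash_{\mathbb T}L:F,\qquad \Gamma^\sharp\vdash_{\mathbb S}N:(F\rho_\Gamma)^\sharp,\qquad {\downarrow_{F\rho_\Gamma}}N\equiv L\rho_\Gamma .$$
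This relation is unchanged when $F$ is replaced by a convertible well-formed binding type.

**Lemma 12 (Preservation of representation).**

*(i) If $x{:}B\in\Gamma$, then $\Gamma\Vdash x\triangleright x:B$.*

*(ii) Let $\Delta=x_1{:}F_1,\dots,x_n{:}F_n$ be a prefix of the telescope of a public constant. Let $\sigma=\{\vec x\mapsto\vec L\}$ and $\tau=\{\vec x\mapsto\vec N\}$, with $\Gamma\Vdash N_i\triangleright L_i:F_i\sigma$ for all $i$. Then $\vec N$ fits $\Delta^\sharp$ in $\Gamma^\sharp$. Moreover, $A\rho_\Delta\tau\equiv A\sigma\rho_\Gamma$ for every $A$ whose free variables are among $\vec x$.*

*(iii) In (ii), if $\Delta$ is the whole telescope of $c:\Pi\Delta.\,B$, then $\Gamma\Vdash c^\sharp\,\vec N\triangleright c\,\vec L:B\sigma$. If it is the whole telescope of a type constant $a$, then $[\![a]\!]\,\vec N$ is a type in $\Gamma^\sharp$, convertible to $((a\,\vec L)\rho_\Gamma)^\sharp$.*

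*(iv) Let $F=\Pi\Theta.\,B$, where $\Theta$ declares $\vec y$. Suppose that $\Gamma^\sharp\vdash N:(F\rho_\Gamma)^\sharp$, that $N\,\vec y\equiv N'$, and that $\Gamma,\Theta\Vdash N'\triangleright M:B$. Then $\Gamma\Vdash N\triangleright\lambda\Theta.\,M:F$.*

*Proof.* (i) This is the definition of $\Gamma^\sharp$ and $\rho_\Gamma$.

(ii) We use induction on $n$. The induction hypothesis gives $F_n\rho_\Delta\tau\equiv F_n\sigma\rho_\Gamma$. It also shows, by substitution, that $(F_n\rho_\Delta)^\sharp\tau$ is well formed. So $N_n$ has this type, and
$$x_n\rho_\Delta\tau={\downarrow_{F_n\rho_\Delta\tau}}N_n\equiv{\downarrow_{F_n\sigma\rho_\Gamma}}N_n\equiv L_n\rho_\Gamma=x_n\sigma\rho_\Gamma .$$

(iii) By (ii), $c^\sharp\,\vec N$ has type $(B\rho_\Delta\tau)^\sharp\equiv(B\sigma\rho_\Gamma)^\sharp$. By (7), its evaluation reduces to $c\,(\vec x\rho_\Delta\tau)\equiv(c\,\vec L)\rho_\Gamma$. Likewise, $[\![a]\!]\,\vec N$ is well typed and $\beta$-reduces to $a^\sharp\,(\vec x\rho_\Delta\tau)\equiv a^\sharp\,(\vec L\rho_\Gamma)$.

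(iv) This is clear if $\Theta$ is empty. Otherwise put $\Theta_1=\Theta\rho_\Gamma$ and $B_1=B\rho_\Gamma$. The substitution $\rho_{\Gamma,\Theta}$ is $\rho_\Gamma$ followed by $\rho_{\Theta_1}$, so the hypotheses give
$${\downarrow_{B_1\rho_{\Theta_1}}}(N\,\vec y)\equiv M\rho_\Gamma\rho_{\Theta_1}.$$
Apply $\iota_{\Theta_1}$ to both sides. By (6), and since no $y_j$ is free in $N$, we get ${\downarrow_{B_1}}(N\,(\vec y\,\iota_{\Theta_1}))\equiv M\rho_\Gamma$. The right-hand side does not contain the key. Therefore, by rule (5),
$${\downarrow_{F\rho_\Gamma}}N\ \equiv\ \lambda\Theta_1.\,\nu_{B_1}k.\,M\rho_\Gamma\ \hookrightarrow\ (\lambda\Theta.\,M)\rho_\Gamma. \qquad ∎$$

**Theorem 13 (Correctness).** *Let $\mathbb T$ be a second-order theory and $\mathbb S$ its sealing. If $\Gamma$, $M$ and $B$ are canonical and $\Gamma\vdash_{\mathbb T}M:B$, then $[\![\Gamma]\!]\vdash_{\mathbb S}[\![M]\!]:[\![B]\!]$. Moreover, two canonical types well formed in $\Gamma$ are convertible if and only if their translations are.*

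*Proof.* We prove two statements by simultaneous induction on the size of canonical expressions, for all well-formed contexts $\Gamma$ of atomic types.

- **(A)** If $L=\lambda\Theta.\,M$ is canonical and has binding type $F$, with as many products as $\Theta$ has declarations, then $\Gamma\Vdash[\![L]\!]\triangleright L:F$.
- **(B)** If $B$ is canonical and well formed, then $[\![B]\!]$ is a type in $\Gamma^\sharp$, convertible to $(B\rho_\Gamma)^\sharp$.

Variables are handled by Lemma 12(i). For $c\,\vec L$ and $a\,\vec L$, use inversion, the induction hypothesis and Lemma 12(iii).

Suppose that $\Theta$ is not empty. By inversion and conversion, we may assume that $F=\Pi\Theta.\,B$ and $\Gamma,\Theta\vdash M:B$. By induction, $\Gamma,\Theta\Vdash[\![M]\!]\triangleright M:B$. By (B) for the annotations, $[\![\Theta]\!]$ is well formed over $\Gamma^\sharp$ and pointwise convertible to $(\Theta\rho_\Gamma)^\sharp$. Hence $[\![L]\!]$ has type $(F\rho_\Gamma)^\sharp$, and Lemma 12(iv) applies with $N'=[\![M]\!]$.

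When $\Gamma$ is canonical, (B) shows that $[\![\Gamma]\!]$ is well formed and pointwise convertible to $\Gamma^\sharp$. The first claim now follows from (A) and (B). The second follows from (B) and Lemma 10(c). ∎

### 5.3 Completeness

**Theorem 14 (Completeness).** *Let $\mathbb T$ be a second-order theory and $\mathbb S$ its sealing. Let $\Gamma$ and $B$ be canonical, with $\Gamma\vdash_{\mathbb T}B:\mathtt{TYPE}$. Some term of $\mathbb S$ has type $[\![B]\!]$ in $[\![\Gamma]\!]$ if and only if some long, hence public, term of $\mathbb T$ has type $B$ in $\Gamma$.*

*Proof.* By statement (B) above, we can replace $[\![\Gamma]\!]$ and $[\![B]\!]$ by $\Gamma^\sharp$ and $(B\rho_\Gamma)^\sharp$. The "if" direction is the induction for (A), with abstractions annotated by $(\Theta\rho_\Gamma)^\sharp$ instead of $[\![\Theta]\!]$.

For the converse, we may take the inhabitant to be $\beta$-normal. We prove the following for all well-formed $\Gamma$ and $B$ that are public and atomic:

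> If $N$ is $\beta$-normal and $\Gamma^\sharp\vdash N:(B\rho_\Gamma)^\sharp$, then $\Gamma\Vdash N\triangleright M:B$ for some long $M$.

We use induction on the number of occurrences in $N$ of the object constants $c^\sharp$.

Consider a $\beta$-normal term whose type in $\Gamma^\sharp$ is headed by a type constant. By inversion and rigidity, it is a variable or a fully applied object constant, whose declared type ends in that same type constant. No variable of $\Gamma^\sharp$ and no constant has a type ending in $\mathsf K$. So no $\beta$-normal term has type $\mathsf K$ in $\Gamma^\sharp$, and $N$ cannot be headed by $\mathsf{in}_a$. Two cases remain.

- **$N$ is a variable.** If its type in $\Gamma$ is $B'$, it represents itself at $B'$ by Lemma 12(i).
- **$N=c^\sharp\,N_1\cdots N_n$.** We construct $L_1,\dots,L_n$ in order, with the notation of Lemma 12. Suppose that $N_j$ represents $L_j$ for all $j<i$. Then $F_i\sigma=\Pi\Theta.\,B_i$ is public and well formed. By inversion and Lemma 12(ii), $N_i$ has type $(F_i\sigma\rho_\Gamma)^\sharp$.

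  Let $N'$ be the $\beta$-normal form of $N_i\,\vec y$. It has type $(B_i\rho_{\Gamma,\Theta})^\sharp$ in $(\Gamma,\Theta)^\sharp$. It is obtained from $N_i$ by removing leading abstractions, renaming variables and appending variables. So it has fewer occurrences of sealed object constants than $N$. By induction it represents a long term $M_i$. By Lemma 12(iv), $N_i$ represents $L_i=\lambda\Theta.\,M_i$.

  Finally, by Lemma 12(iii), $N$ represents $c\,\vec L$ at some atomic type $B'$.

In both cases, uniqueness of types gives $(B'\rho_\Gamma)^\sharp\equiv(B\rho_\Gamma)^\sharp$. By Lemma 10(c), $B'\equiv B$ in $\mathbb T$, which concludes the proof. ∎

## 6 Encoding PVS-Cert Without Protected Symbols

**Proposition 15.** *The system $\mathbb T_{\rm pvs}$ is a second-order theory.*

*Proof.* Conditions (S1) and (S2), and orthogonality, can be read off Figure 1.

In any extension considered in (S4), the constants $\mathsf{El}$, $\mathsf{Prf}$, $\mathsf{prod}_r$ and $\mathsf{psub}$ remain rigid. In a typable instance of the first rule, inversion therefore gives $t\equiv t'$ and $u\equiv u'$, so $f\,x$ has type $E_{s'}(u\,x)$. The two sides of the second rule have the same type. In the third, $t\equiv t'$, so $m:\mathsf{El}\,t$.

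For termination we use Luo's calculus ECC. It has an impredicative sort $\mathit{Prop}$ below cumulative universes $\mathit{Type}_i$, and its typable terms are strongly normalising [12]. Work under a variable $\omega:\Pi P{:}\mathit{Prop}.\,P$. Define a map $(\cdot)^\circ$ sending $\mathtt{KIND}$, $\mathtt{TYPE}$, $\mathsf{Set}$ and $\mathsf o$ to $\mathit{Type}_2$, $\mathit{Type}_1$, $\mathit{Type}_0$ and $\mathit{Prop}$. It sends each other constant to the abstraction, over the image of its telescope, of the following body:
$$\begin{gathered}
\mathsf{El}\,t\mapsto t,\quad \mathsf{Prf}\,p\mapsto p,\quad \mathsf{prod}_r\,t\,u\mapsto\Pi x{:}t.\,u\,x,\quad \mathsf{abs}_r\,t\,u\,f\mapsto f,\quad \mathsf{app}_r\,t\,u\,f\,x\mapsto f\,x,\\
\mathsf{psub}\,t\,p\mapsto t,\quad \mathsf{pair}^\dagger\,t\,p\,m\mapsto m,\quad \mathsf{pair}\,t\,p\,m\,h\mapsto(\mathsf{pair}^\dagger)^\circ\,t\,p\,m,\\
\mathsf{fst}\,t\,p\,z\mapsto z,\quad \mathsf{snd}\,t\,p\,z\mapsto\omega\,(p\,z).
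\end{gathered}$$
Each rewrite step becomes a nonempty $\beta$-reduction. The image of each constant has the image of its type. This uses cumulativity for $\mathsf{El}$ and $\mathsf{Prf}$, and impredicativity for $\mathsf{prod}_{(\mathit{Type},\mathit{Prop})}$. By induction on derivations, typable terms are mapped to typable terms. They are therefore strongly normalising. ∎

We erase long terms and types to PVS-Cert by
$$\begin{gathered}
|x|=x,\qquad |\mathsf o|=\mathit{Prop},\qquad |\mathsf{Set}|=\mathit{Type},\qquad |\mathsf{El}\,t|=|\mathsf{Prf}\,t|=|t|,\\
|\mathsf{prod}_r\,t\,(\lambda x{:}A.\,u)|=\Pi x{:}|t|.\,|u|,\qquad |\mathsf{abs}_r\,t\,L\,(\lambda x{:}A.\,m)|=\lambda x{:}|t|.\,|m|,\\
|\mathsf{app}_r\,t\,L\,f\,n|=|f|\,|n|.
\end{gathered}$$
The four remaining public constants are sent to their namesakes. Erasure commutes with substitution of long terms.

To handle conversion, we also define a map $(\cdot)^\flat$ from all terms of $\mathbb T_{\rm pvs}$ to untyped terms of PVS-Cert. It sends both sorts to $\mathit{Kind}$, $\mathsf{Set}$ to $\mathit{Type}$, $\mathsf o$ to $\mathit{Prop}$, and $\mathsf{El}$ and $\mathsf{Prf}$ to the identity. The other constants become abstractions, with arbitrary closed annotations, of
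$$\mathsf{prod}_r\,t\,u\mapsto\Pi x{:}t.\,u\,x,\qquad \mathsf{abs}_r\,t\,u\,f\mapsto\lambda x{:}t.\,f\,x,\qquad \mathsf{app}_r\,t\,u\,f\,x\mapsto f\,x,$$
$$\mathsf{pair}^\dagger\,t\,p\,m\mapsto\mathit{pair}\,t\,p\,m\,\mathit{Prop},$$
and of their namesakes in the remaining cases. Each rule becomes a conversion, so $M\equiv N$ implies $M^\flat\equiv_{\rm pvs}N^\flat$. For long $M$, we have $M^\flat\equiv_\beta|M|$.

**Lemma 16 (Preservation and reflection of equivalence).** *Let $M,N$ be two long terms, or two long types, typable in the same context. Then $M\equiv N$ if and only if $|M|\equiv_{\rm pvs}|N|$.*

*Proof.* The map $(\cdot)^\flat$ gives the "only if" direction. For the converse, consider terms first.

A $\beta$- or (fst)-redex of $|M|$ comes from a subterm
$$\mathsf{app}_r\,t\,L\,(\mathsf{abs}_{r'}\,t'\,L'\,(\lambda x{:}A.\,m))\,n\qquad\text{or}\qquad \mathsf{fst}\,t\,p\,(\mathsf{pair}\,t'\,p'\,m\,h).$$
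In the first case, typing forces $r=r'$. These subterms reduce to $m\{x\mapsto n\}$ and to $m$ respectively. So every reduct of $|M|$ is the erasure of a long typable reduct of $M$. By (F1), we may assume that $|M|=_{\rm pi}|N|$.

The two erasures then have the same outer constructor. Their immediate subterms are related by $=_{\rm pi}$, except possibly the proofs of pairs. We argue by induction on $M$, using the fact that convertible typable terms have convertible types.

- Variables, $\mathsf o$, $\mathsf{psub}$, $\mathsf{fst}$ and $\mathsf{snd}$ are immediate.
- For pairs, the first three arguments are convertible by induction, and reduction to $\mathsf{pair}^\dagger$ removes the fourth.
- For products and abstractions, the domains are convertible by induction. Their types show that the indices $r$ agree in their first component. So the annotations of the bound variables are convertible, and induction applies to the bodies. The types of the bodies determine the second component of $r$. For abstractions, they also show that the codomain arguments are convertible.
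- For applications, the functions and the arguments are convertible by induction. The types of the functions have the form $E_{s'}(\mathsf{prod}_r\,t\,L)$. Hence the indices $r$ agree, and the arguments $t$ and $L$ are convertible.

Now consider types. If they are $E_s\,t$ and $E_{s'}\,t'$, then $t\equiv t'$, and the types of these terms give $s=s'$. They cannot be $\mathsf{Set}$ and $E_s\,t$. Otherwise $|t|$ would reduce to $\mathit{Type}$ by (F1), and $\mathit{Type}$ is not the erasure of a long term. ∎

An *annotation* of a context, type or term of PVS-Cert is a well-formed canonical context, type or term that erases to it.

**Lemma 17 (Preservation and reflection of typing).**

*(a) Every well-formed context $G$ of PVS-Cert has an annotation. Suppose that $G\vdash m:T$ with $T\ne\mathit{Kind}$, and that $\Gamma$ annotates $G$. Then $\Gamma\vdash M:B$ for some annotations $M$ of $m$ and $B$ of $T$.*

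*(b) Let $\Gamma\vdash M:B$ with $M$ long. Let $G$ be a well-formed context with the same variables as $\Gamma$, such that $G(x)\equiv_{\rm pvs}\Gamma(x)^\flat$ for all $x$. Then $G\vdash|M|:T$ for some $T\equiv_{\rm pvs}B^\flat$.*

*Proof.* (a) We use induction on derivations, proving at the same time that the context of each judgement has an annotation. By Lemma 16, we may always replace a canonical type by a well-formed canonical type with a convertible erasure.

A premise $G\vdash T:s$ provides a type annotating $T$. If $s=\mathit{Kind}$, this type is $\mathsf{Set}$. Otherwise it is $E_s\,t$, where $t:U_s$ is given by induction. This settles declarations and conversion. In the latter case, the type being converted is not $\mathit{Kind}$, since it is convertible to a typable term. Variables and $\mathit{Prop}:\mathit{Type}$ are immediate.

For a product, annotate the domain by $t$ and the codomain, in $\Gamma,x{:}E_s\,t$, by $u$. Take $\mathsf{prod}_r\,t\,(\lambda x{:}E_s\,t.\,u)$.

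For an abstraction, induction annotates its product by some $\mathsf{prod}_r\,t\,L$ with $L=\lambda x{:}A.\,u$. In $\Gamma,x{:}E_s\,t$, it annotates the body by some $n:E_{s'}\,u$. Take $\mathsf{abs}_r\,t\,L\,(\lambda x{:}E_s\,t.\,n)$.

For an application, the function is annotated by some $f:E_{s'}(\mathsf{prod}_r\,t\,L)$ with $L=\lambda x{:}A.\,u$, and the argument by some $n:E_s\,t$. Take $\mathsf{app}_r\,t\,L\,f\,n$, which has the canonical type $E_{s'}(u\{x\mapsto n\})$.

For the four symbols, the argument and result types in Figure 1, instantiated by canonical terms, are canonical and erase to those of Section 2.3. Apply the corresponding constant to the annotated arguments.

(b) We use induction on $M$. It suffices to consider the type given by inversion. Variables and $\mathsf o$ are immediate.

If $M$ is headed by $\mathsf{prod}_r$, $\mathsf{abs}_r$ or $\mathsf{app}_r$, let $t$ and $\lambda x{:}A.\,u$ be its first two arguments. Induction and conversion give $G\vdash|t|:s$. Since $A^\flat\equiv_{\rm pvs}|t|$, they also give $G,x{:}|t|\vdash|u|:s'$. Thus $|t|$, $|u|$ and $\Pi x{:}|t|.\,|u|$ have sorts. By induction and conversion, the erasures of the remaining arguments have the types required by the abstraction or application rule.

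For the other four constants, we obtain $|t|:\mathit{Type}$ and then $|p|:|t|\to\mathit{Prop}$. The expected types of the remaining arguments are among $|t|$, $|p|\,|m|$ and $\mathit{psub}\,|t|\,|p|$. Each has a sort by the typing of the earlier arguments. Induction, conversion and the typing rule of the symbol conclude. ∎

**Theorem 18 (Encoding without protection).** *The sealing $\mathbb S_{\rm pvs}$ of $\mathbb T_{\rm pvs}$ is a finite, orthogonal and convergent theory. If $G\vdash T:s$ in PVS-Cert for a sort $s$, then the context $G$ and the type $T$ have annotations $\Gamma$ and $B$. For any such annotations:*

1. *If $G\vdash m:T$, then $m$ has an annotation $M$ such that $[\![\Gamma]\!]\vdash[\![M]\!]:[\![B]\!]$ in $\mathbb S_{\rm pvs}$.*
2. *If any term of $\mathbb S_{\rm pvs}$, whatever constants it uses, has type $[\![B]\!]$ in $[\![\Gamma]\!]$, then $T$ is inhabited in $G$.*

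*Proof.* The first assertion follows from Propositions 15 and 11. Annotations exist by Lemma 17(a) and its proof.

For item 1, Lemmas 17(a) and 16 give an annotation $M$ with $\Gamma\vdash M:B$. Theorem 13 then applies.

For item 2, Theorem 14 gives a long $M$ with $\Gamma\vdash M:B$. By Lemma 17(b), $|M|$ has a type convertible to $B^\flat\equiv_{\rm pvs}T$. Hence $G\vdash|M|:T$. ∎

## Conclusion

The translation of Hondet and Blanqui needs protection in every confluent and type-preserving system of pattern rules that makes it correct. Proof irrelevant pairs themselves do not need it. Once abstraction and application are explicit, sealing gives a convergent theory in which every inhabitant of a translated statement yields a proof in PVS-Cert. The construction does not depend on pairs and applies to every theory satisfying Definition 5.

The cost lies in the annotations. Sealing is linear in the size of the annotated term, but that term can be much larger than the original certificate. The encoding has not been implemented, and we make no claim about its checking time.

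#### Perspectives

Sealing leaves the rules of the original theory untouched. It may therefore suit other encodings that rely on auxiliary symbols, such as those for cumulative universes [17], and it may offer an alternative to casts for Lean [4]. Both applications would need hypotheses weaker than those of Definition 5. Termination is used above only to obtain termination of $\mathbb S$ and the existence of $\beta$-normal forms. Rewriting at the level of types is a more serious obstacle, because the rigidity of type constants is used throughout Section 5.
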